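# Faster than Monte Carlo: Classical Algorithms for Pairwise Gibbs Partition Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing approximates the partition function of a rapidly mixing system of $n$ spins to relative error $\varepsilon$ in time about $n^2\varepsilon^{-2}$. The quadratic quantum speedup in precision is measured against this baseline. We show that the baseline can be beaten for pairwise interactions, by a margin in the exponent that does not depend on the maximum degree $\Delta$. Up to factors polynomial in $\Delta$ and the number $q$ of spin values, our classical algorithm takes time $n^{2-\eta}\varepsilon^{-2+2\eta}$. It applies to all pairwise systems under an explicit high-temperature condition, including colorings with $q\ge 8\Delta$. It also applies to the hard-core model at any fixed relative distance below the asymptotic uniqueness threshold $e/\Delta$. As the temperature grows, the running time approaches $n(n/\varepsilon^2)^{\omega/3}$, where $\omega$ is the matrix multiplication exponent. In particular, colorings with $q\ge C\Delta$ can be counted in time $n^{1.8}\varepsilon^{-1.6}$, for an absolute constant $C$. The main tool uses matrix multiplication to obtain the accuracy of $m$ independent samples in time about $m^{\omega/3}$.

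## 1 Introduction

Most randomized algorithms for counting and for equilibrium statistical mechanics compute an average of random samples. Their cost therefore grows as $\varepsilon^{-2}$ with the target error $\varepsilon$. Quantum amplitude estimation lowers this to $\varepsilon^{-1}$, which is one of the main reasons to expect quantum computers to help with such problems.

Partition functions are a standard test case. Arunachalam, Havlicek, Nannicini, Temme and Wocjan [1] gave classical and quantum annealing algorithms for them, with applications to the Ising model and to graph colorings. They left open whether these models admit much better classical algorithms, and they asked for lower bounds in the standard model of computation. Classical annealing is now known to be essentially optimal when the algorithm sees only the energies of Gibbs samples [4, 5].

In the applications, however, the algorithm is given the interaction graph, and each interaction involves only two spins. We show that this structure permits a polynomial improvement over Monte Carlo, in both the size and the precision, however large the degree is. We first define the problem.

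### 1.1 Estimating partition functions

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. A *pairwise spin system* has a probability distribution $\nu_v$ on $[q]$ at each vertex and a function $\psi_{uv}:[q]^2\to[0,1]$ on each edge, with $\psi_{uv}(a,b)=\psi_{vu}(b,a)$. Its partition function is
$$
Z=\sum_{\sigma\in[q]^V}\ \prod_{v\in V}\nu_v(\sigma_v)\prod_{uv\in E}\psi_{uv}(\sigma_u,\sigma_v).
$$
Every classical two-body Hamiltonian has this form after rescaling, and hard constraints are allowed. We measure the strength of the interaction by the *conflict rate*
$$
\max_{u,a}\ \sum_{v:\,uv\in E}\ \sum_b\nu_v(b)\big(1-\psi_{uv}(a,b)\big).
$$
To *approximate* $Z$ means to output $\widehat Z$ such that $|\widehat Z-Z|\le\varepsilon Z$ with probability at least $4/5$, for a given $\varepsilon\in(0,1)$.

The annealing algorithms [1–4] use about $n/\varepsilon^2$ Gibbs samples, each of which costs about $n$ steps when the dynamics mixes rapidly. Our goal is to replace $n/\varepsilon^2$ by a smaller power of it.

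### 1.2 Results

We count arithmetic operations on real numbers at unit cost. The matrix multiplication exponent satisfies $2\le\omega<2.3714$ [10].

#### 1.2.1 General spin systems

**Theorem 1.1.** *There is an absolute constant $\eta>0$ such that the partition function of every pairwise spin system with conflict rate at most $1/8$ can be approximated in time*
$$
(q\Delta)^{O(1)}\cdot n\,(n/\varepsilon^2)^{1-\eta}.
$$
*Moreover, for every $\gamma>0$ there is $c_\gamma>0$ such that, for conflict rate at most $c_\gamma$, the time is*
$$
(q\Delta)^{O_\gamma(1)}\cdot n\,(n/\varepsilon^2)^{\omega/3+\gamma}.
$$

The quantum algorithms of [1, 6] remain faster in $\varepsilon$. But their advantage in precision is less than quadratic for all these systems, even on graphs of unbounded degree. At high temperature the comparison is between $\varepsilon^{-1}$ and $\varepsilon^{-1.59}$.

#### 1.2.2 The hard-core model

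The hard-core partition function is $Z(\lambda)=\sum_I\lambda^{|I|}$, summed over the independent sets of $G$. It can be approximated in polynomial time below the uniqueness threshold $\lambda_c(\Delta)\sim e/\Delta$ [20], and not above it unless NP = RP [21].

**Theorem 1.2.** *For every $\delta\in(0,1)$ there is $\eta=\eta(\delta)>0$ such that, for every $\Delta$ and every $0<\lambda\le(1-\delta)e/(\Delta+7)$, the hard-core partition function can be approximated in time*
$$
O_\delta\big(\Delta^{O(1)}\cdot n\,(n/\varepsilon^2)^{1-\eta}\big).
$$

For all sufficiently large $\Delta$, this covers $\lambda\le(1-2\delta)\lambda_c(\Delta)$.

Appendix B gives a partial converse. An algorithm with running time $\mathrm{poly}(n)\,\varepsilon^{-\pi}$, even one restricted to an arbitrarily small constant $\lambda\Delta$, counts the $k$-cliques of an $N$-vertex graph in time $N^{\pi k+O(1)}$. So the limiting precision exponent $2\omega/3$ cannot be lowered below $\omega/3$ without improving on the clique algorithm of Nešetřil and Poljak [11].

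#### 1.2.3 A technical tool

Both theorems express $\ln Z$ through *diagrams*. A diagram is the expectation of a product of pairwise factors over a random walk indexed by a tree. Theorem 2.4 estimates a diagram with the variance of $m$ samples per starting point, at a cost of about $m^{\omega/3}$ per starting point.

The proof has two parts. First, we sparsify each step of the walk at several resolutions and combine the results so that the low-order sampling errors cancel exactly. Second, we evaluate the sparsified sums without enumerating their terms. For this we extend the Nešetřil–Poljak algorithm from cliques to arbitrary connected patterns in sparse graphs.

#### 1.2.4 Applications

**Colorings.** Uniform $\nu_v$ and $\psi_{uv}(a,b)=\mathbf 1[a\ne b]$ give conflict rate at most $\Delta/q$. Theorem 1.1 therefore applies for $q\ge8\Delta$, and it gives time $(q\Delta)^{O(1)}n^{1.8}\varepsilon^{-1.6}$ for $q\ge C\Delta$. The same holds for list colorings with lists of these sizes, and for the antiferromagnetic Potts model at every temperature.

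**Ising model.** For $\psi_{uv}(a,b)=e^{-\beta\mathbf 1[a\neq b]}$ the conflict rate is at most $\beta\Delta/2$ in zero field, and at most $\beta\Delta$ with arbitrary external fields.

#### 1.2.5 Comparison to prior works

Table 1 lists the relevant bounds. The closest work is that of Chen, Chen, Liu and Zhang [8], which builds on Anand et al. [7]. It gives subquadratic algorithms within a constant factor of the threshold, but the saving in the exponent vanishes as $\Delta$ grows. It also asks whether subquadratic counting is possible up to the hard-core threshold.

| Work | Type | Range | Time |
|---|---|---|---|
| Annealing [1–4] | Randomized | rapid mixing | $n^2\varepsilon^{-2}$ |
| Arunachalam et al. [1] | Quantum | rapid mixing | $n^{3/2}\varepsilon^{-1}$ |
| Cornelissen and Hamoudi [6] | Quantum | rapid mixing | $n^{5/4}\varepsilon^{-1}$ |
| Anand et al. [7] | Randomized | $\lambda=o(\Delta^{-3/2})$ | subquadratic |
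| Chen et al. [8] | Randomized | $\lambda<1/(\Delta-1)$ | $(n/\varepsilon)^{2-\Omega(1/\log\Delta)}$ |
| Chen et al. [8] | Randomized | $q>65\Delta$ | $n^{2-\eta(\Delta)}$ for fixed $\varepsilon$ |
| Yin and Zhang [9] | Deterministic | $\lambda\le(1-\delta)\lambda_c$, or $q\ge(2+\delta)\Delta$ | $(n/\varepsilon)^{O_\delta(1)}$ |
| This work | Randomized | $\lambda\le(1-\delta)e/(\Delta+7)$, or $q\ge8\Delta$ | $n^{2-\eta}\varepsilon^{-2+2\eta}$, $\eta$ independent of $\Delta$ |
| This work | Randomized | $\lambda\le1/(C\Delta)$, or $q\ge C\Delta$ | $n^{1.8}\varepsilon^{-1.6}$ |

*Table 1. Logarithmic factors and factors polynomial in $q$ and $\Delta$ are omitted. Quantum costs count walk steps.*

Several ingredients come from earlier work.

- Our combination of resolutions follows sparse grids [14] and multi-index Monte Carlo [15]. It is related to product-form estimators [16].
- Matrix multiplication has been used for exact counting with pairwise constraints [11, 12] and for approximate triangle counting [13].
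- Section 3 uses Penrose's tree identity [17] and Sokal's convergence calculation [18]. Importance sampling of cluster expansions also appears in [19].
- Section 4 draws on Weitz's recursion [20], the square-root potential of [22], recursive sampling [23] and randomized debiasing [24].

## 2 Estimating diagrams

### 2.1 Diagrams

Let $X$ be a set of $N$ *sites* with a symmetric, reflexive relation called *closeness*. Each site is close to at most $d$ sites, where $d\ge2$.

**Definition 2.1.** A *diagram of size $s$* consists of:

- a tree $T$ on the nodes $\{1,\dots,s\}$;
- for each edge $e$ of $T$, a real matrix $P_e$ supported on close pairs, whose absolute row and column sums are at most $1$;
- for each node $i$, a function $h_i:X\to[-1,1]$;
- for each $i<j$, a function $g_{ij}:X^2\to[-1,1]$ that equals $1$ on all pairs that are not close.

Its *value* is
$$
\sum_{x\in X^s}\ \prod_{e=ij\in T}P_e(x_i,x_j)\ \prod_i h_i(x_i)\ \prod_{i<j}g_{ij}(x_i,x_j).\tag{1}
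$$

We assume that each entry of these functions, and the list of sites close to a given site, can be computed in time $\mathrm{poly}(s,d)$. Running $m$ tree-indexed walks from each site estimates (1) with variance at most $N/m$, at a cost of about $Nm$. We will obtain the same variance faster.

### 2.2 A multi-level estimator

Let $l_{\max}=\lceil\log_2d\rceil$. For every edge $e$ of $T$ and every ordered close pair $(x,y)$, draw an independent uniform $U\in[0,1]$. For $0\le l\le l_{\max}$, put
$$
p_l=\min\big\{1,\ 2^l\big(|P_e(x,y)|+1/d\big)\big\},\qquad \xi_l=\mathbf 1[U\le p_l]/p_l,\qquad \xi_{-1}=0,
$$
and define
$$
P_e^{(l)}(x,y)=(\xi_l-\xi_{l-1})\,P_e(x,y).
$$
Call the pair *retained at level $l$* if $U\le p_l$. The matrix $P_e^{(l)}$ is supported on retained pairs, and the expected number of these in any row or column is at most $2^{l+1}$.

For a vector of levels $\mathbf l=(l_e)$, let $|\mathbf l|=\sum_el_e$. Let $Y_{\mathbf l}$ be the sum (1) with each $P_e$ replaced by $P_e^{(l_e)}$. Since $p_{l_{\max}}=1$, we have $\sum_lP_e^{(l)}=P_e$. Hence $\sum_{\mathbf l}Y_{\mathbf l}$ equals the value of the diagram for every outcome of the randomness.

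**Lemma 2.2.** *If $\mathbf l\neq0$, then $\mathbb E[Y_{\mathbf l}]=0$ and $\mathbb E[Y_{\mathbf l}^2]\le N\,2^{s}\,2^{-|\mathbf l|}$.*

*Proof.* Different edges of $T$ use independent randomness, and $P_e^{(l)}$ has mean zero for $l\ge1$. This gives the first claim.

For $l\ge1$ we have $\mathbb E(\xi_l-\xi_{l-1})^2=1/p_{l-1}-1/p_l$. Also $\operatorname{Var}\xi_0=1/p_0-1$. Therefore
$$
\big|\mathbb E[P^{(l)}_e(x,y)P^{(l)}_e(x',y')]\big|\le
\begin{cases}
2^{1-l}|P_e(x,y)|\,\mathbf 1[(x,y)=(x',y')], & l\ge1,\\[2pt]
|P_e(x,y)||P_e(x',y')|+|P_e(x,y)|\,\mathbf 1[(x,y)=(x',y')], & l=0.
\end{cases}
$$
In both cases, summing the bound over $(y,y')$, or over $(x,x')$, gives at most $2^{1-l}$.

Expand $Y_{\mathbf l}^2$ as a sum over two assignments, and bound each $h_i$ and $g_{ij}$ by $1$. Root $T$ at an endpoint of an edge of positive level. The two assignments must agree at the root, which leaves $N$ choices there. Summing from the leaves to the root gives at most $N\prod_e2^{1-l_e}$. ∎

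The term $Y_{\mathbf l}$ has about $N2^{|\mathbf l|}$ nonzero summands. So enumerating all terms with $2^{|\mathbf l|}\le m$, and discarding the rest, only reproduces the Monte Carlo rate. The gain comes from evaluating these terms without enumeration.

### 2.3 Contracting sparse networks

**Lemma 2.3 (Sparse contraction).** *Fix $\omega'\in(\omega,3]$ and a connected graph $H$ on $t$ vertices. Suppose the following are given as lists.*

- *For each vertex $a$: a number $D_a\ge1$, a set $\Omega_a$ of size at most $ND_a$, and a real function $\phi_a$ on $\Omega_a$.*
- *For each edge $ab$: a relation $R_{ab}\subseteq\Omega_a\times\Omega_b$ and a real function $\phi_{ab}$ supported on it. Each element of $\Omega_a$ is related to at most $D_b$ elements of $\Omega_b$, and each element of $\Omega_b$ to at most $D_a$ elements of $\Omega_a$.*

*Then $\sum_{y\in\prod_a\Omega_a}\prod_a\phi_a(y_a)\prod_{ab}\phi_{ab}(y_a,y_b)$ can be computed exactly in time*
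$$
\tilde O_t\Big(N\,(\max_aD_a)^8\prod_aD_a^{\omega'/3}\Big).
$$

Enumeration along a spanning tree would cost $N\prod_aD_a$. The proof is in Appendix A.

### 2.4 The algorithm for diagrams

**Theorem 2.4.** *For every $\gamma>0$ there is a constant $A$ with the following property. Given a diagram of size $s$ and a number $m\ge1$, one can compute an unbiased estimate of its value with variance at most $N/m$, in expected time*
$$
A^s\,d^A\,N^{1+\gamma}\,m^{\omega/3+\gamma}.
$$

*Proof.* It suffices to prove the bound with $O(\gamma)$ in place of $\gamma$, for $\gamma\le1/4$. Below, $A$ denotes constants that depend only on $\gamma$. We assume $s\ge2$, since the case $s=1$ is immediate. The proof has three steps:

1. Truncate the sum over levels.
2. Reduce each remaining term to Lemma 2.3.
3. Bound the expected cost.

*Step 1.* Output $\sum_{|\mathbf l|\le L}Y_{\mathbf l}$, which is unbiased by Lemma 2.2. Put $A_0=(1-2^{-\gamma})^{-1}$, so that $\sum_{\mathbf l}2^{-\gamma|\mathbf l|}\le A_0^s$. By the triangle inequality in $L^2$, the standard deviation is at most
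$$
\sum_{|\mathbf l|>L}\sqrt{N2^s}\;2^{-|\mathbf l|/2}\le\sqrt{N2^s}\;A_0^s\,2^{-(1/2-\gamma)L}.
$$
Let $L$ be the least integer with $2^{(1-2\gamma)L}\ge(2A_0^2)^sm$. Then the variance is at most $N/m$, and $2^L\le A^sm^{1+4\gamma}$. At most $A_0^s2^{\gamma L}$ terms must be computed.

*Step 2.* Fix $\mathbf l$ with $|\mathbf l|\le L$. We split the edges of $T$ into subtrees, called *pieces*. Root $T$ and take a lowest node whose subtree has level sum at least $\gamma L$. Collect its child branches until their level sum reaches $\gamma L$, and remove them as one piece. Repeat, and let any remaining edges form a last piece. This gives $t\le1/\gamma+1$ pieces, and each piece $a$ has level sum $l(a)\le2\gamma L+l_{\max}$.

Let $\Omega_a$ be the set of assignments of sites to the nodes of piece $a$ under which every edge $e$ is retained at level $l_e$. After pruning dead ends from the leaves upward, $\Omega_a$ can be listed in time $\mathrm{poly}(s,d)(N+|\Omega_a|)$. Let $\Theta\ge1$ be the least number such that, for every piece $a$, every node $i$ of it and every site $x$, at most $\Theta2^{l(a)}$ elements of $\Omega_a$ have $x_i=x$.

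Assign each node to one piece that contains it, called its owner. Let $\phi_a$ be the product of the edge factors of piece $a$ and of all factors $h_i$ and $g_{ij}$ whose nodes it owns. Let $g_{ab}$ be the product of the factors $g_{ij}$ with one node owned by $a$ and the other by $b$.

Two assignments *touch* if some site of one is close to some site of the other. Any assignment touches at most
$$
D_a=s^2d\,\Theta\,2^{l(a)}
$$
elements of $\Omega_a$. Also $|\Omega_a|\le ND_a$.

If pieces $a$ and $b$ share a node, multiply $g_{ab}$ by the indicator that the two assignments agree there. For every other pair, write $g_{ab}=1+(g_{ab}-1)$ and expand. This expresses $Y_{\mathbf l}$ as a sum of at most $2^{t^2}$ networks.

In each network, every pair factor is supported on touching assignments. The graph of each network is connected, because pieces that share a node are adjacent in it. So Lemma 2.3 applies, with touching as the relation and $\omega'=\omega+\gamma$. Up to logarithmic factors and a factor $\mathrm{poly}(s,d)$, building and contracting the networks takes time
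$$
N\,(s^2d\,\Theta)^{t+8}\,2^{8(2\gamma L+l_{\max})}\,2^{\omega'L/3}.\tag{2}
$$

*Step 3.* Fix a piece $a$, a node $i$ and a site $x$, and let $M$ count the elements of $\Omega_a$ with $x_i=x$. For an integer $j\ge1$, write $\mathbb E[M^j]$ as a sum over $j$ assignments, and expose them edge by edge away from $i$.

On an edge $e$, each assignment either reuses one of fewer than $j$ pairs already exposed, or uses a new pair. The retention probabilities of the possible new pairs sum to at most $2^{l_e+1}$. Thus
$$
\mathbb E[M^j]\le\prod_{e\in a}(2^{l_e+1}+j)^j\le(j+2)^{js}\,2^{jl(a)}.
$$
Summing over $a$, $i$ and $x$ gives $\mathbb E[\Theta^j]\le2tsN(j+2)^{js}$. With $j=\lceil(t+8)/\gamma\rceil$, Jensen's inequality gives $\mathbb E[\Theta^{t+8}]\le A^sN^\gamma$.

The expectation of (2) is therefore at most $A^sd^AN^{1+\gamma}2^{(\omega/3+17\gamma)L}$. Multiplying by the number of terms and substituting the bound on $2^L$ completes the proof. ∎

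## 3 Algorithm for spin systems

### 3.1 From expansions to algorithms

The factor $A^s$ makes Theorem 2.4 useful only for small diagrams. Large diagrams will have small total weight, so ordinary Monte Carlo is cheap for them.

**Definition 3.1.** Let $B\ge2$ and $0<\rho<1$. A *$(B,\rho)$-expansion* is an identity $\ln Z=\sum_{s\ge1}\Lambda_s$, on a set of $N\le dn$ sites, with the following properties.

- **(E1)** $\Lambda_s$ is a linear combination of at most $B^s$ diagrams of size at most $s$, with coefficients of absolute value at most $B^s$. Their descriptions and coefficients can be listed in time $B^s\mathrm{poly}(d)$.
- **(E2)** For every $s_0\ge0$, the tail $\sum_{s>s_0}\Lambda_s$ has an unbiased estimator with variance at most $Bn\rho^{s_0+1}$ and expected running time $n\cdot\mathrm{poly}(d,s_0)$.

**Lemma 3.2.** *For every $B$ and every $\gamma\in(0,1/5)$ there is $\vartheta>0$ such that, given a $(B,\rho)$-expansion, $Z$ can be approximated in time*
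$$
\tilde O\big(d^{O_\gamma(1)}\,n\,(n/\varepsilon^2)^{\kappa}\big),\qquad \kappa=\max\{\omega/3+\gamma,\ 1-\vartheta\ln(1/\rho)\}.
$$

*Proof.* Let $m=n/\varepsilon^2$ and $s_0=\lfloor\vartheta\ln m\rfloor$.

The head $\sum_{s\le s_0}\Lambda_s$ contains at most $2B^{s_0}$ diagrams, with coefficients at most $B^{s_0}$. Estimate each of them independently by Theorem 2.4, with parameter $\gamma/3$ and variance $\varepsilon^2/(200B^{3s_0})$. The total variance is at most $\varepsilon^2/100$. Since $N\le dn\le dm$, the expected time is at most
$$
d^{O_\gamma(1)}(AB^4)^{s_0}\,n\,m^{\omega/3+2\gamma/3}.
$$
Choose $\vartheta=\gamma/(3\ln(AB^4))$, so that $(AB^4)^{s_0}\le m^{\gamma/3}$.

For the tail, average $\lceil100Bm\rho^{s_0+1}\rceil$ copies of the estimator in (E2). This gives variance at most $\varepsilon^2/100$. The number of copies is $O(1+m^{1-\vartheta\ln(1/\rho)})$.

By Chebyshev's inequality, the sum of the two estimates is within $\varepsilon/2$ of $\ln Z$ with probability at least $0.92$. Output its exponential. Aborting after ten times the bound on the expected time leaves a success probability above $4/5$. ∎

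### 3.2 A cluster expansion with pairwise factors

**Lemma 3.3.** *There are absolute constants $B$ and $c_*>1/8$ such that every system with conflict rate at most $c$, where $0<c\le1/8$, has a $(B,\sqrt{c/c_*})$-expansion with $d=2q\Delta(\Delta+1)$.*

*Proof.* **Sites.** Let $Q=q\Delta$. Split each spin $a$ at each vertex $v$ into $\lceil Q\nu_v(a)\rceil$ copies of equal probability. This changes neither $Z$ nor the bound on the conflict rate.

The copies are the sites. There are at most $2Q$ at each vertex, and a site $x$ has probability $z_x\le1/Q$. Two sites are close if their vertices are equal or adjacent. Put $f(x,y)=\psi(x,y)-1$ if the vertices of $x$ and $y$ are adjacent, and $f(x,y)=0$ otherwise. Then $1+f\in[0,1]$, and for every $x$,
$$
\sum_yz_y|f(x,y)|\le c,\qquad \frac1Q\sum_y|f(x,y)|\le c+\frac{q\Delta}{Q}\le2.\tag{3}
$$

**A tree identity.** Breadth-first search on a connected graph $F$ produces an ordering $x_1,\dots,x_j$ of its vertices and a parent map $p$. A given outcome is possible exactly when $F$ contains every edge $x_{p(k)}x_k$ and no edge $x_ix_k$ with $i<p(k)$. Hence, for any symmetric edge weights $f$, the sum of $\prod_{xy\in F}f(x,y)$ over these graphs is
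$$
\prod_{k\ge2}f(x_{p(k)},x_k)\prod_{p(k)<i<k}\big(1+f(x_i,x_k)\big).\tag{4}
$$
Suppose the search is randomized so that each outcome has the same probability for all graphs in which it is possible. Then the sum over all connected $F$ equals the sum of (4) over outcomes, weighted by these probabilities.

**Polymers.** Expand $\prod(1+f)$ in $Z$ and group the chosen edges into connected components. This gives
$$
Z=\sum_{\{S_1,\dots,S_r\}}\prod_aw(S_a),
$$
where the $S_a$ are disjoint vertex sets of size at least $2$. Here $w(S)$ is the expectation, over independent spins, of the sum of $\prod_Ff$ over connected graphs $F$ on $S$.

Apply the tree identity with a uniform root, placing newly found vertices in the queue in uniform order. The parent map is a rooted plane tree $\tau$. Let $\tau!$ be the product, over its nodes, of the factorials of the numbers of children.

A *string* is a pair $(\tau,x)$, where $\tau$ has $j\ge2$ nodes and $x_1,\dots,x_j$ are sites at distinct vertices. Its weight is (4) multiplied by $\prod_iz_{x_i}/(j\cdot\tau!)$. Then $w(S)$ is the total weight of the strings with vertex set $S$.

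Mayer's formula (see [18]) is the identity of formal power series
$$
\ln Z=\sum_{r\ge1}\frac1{r!}\sum_{\text{strings }\mathfrak s_1,\dots,\mathfrak s_r}\ \prod_a\mathrm{weight}(\mathfrak s_a)\sum_F(-1)^{|F|}.
$$
Here $F$ ranges over the connected graphs on $[r]$ whose edges join only strings that share a vertex.

Apply the tree identity again, with a uniform root. When a string is processed, *attach* each newly found string to the first node of the processed string whose vertex it contains. Place the new strings in the queue in the order of these nodes, breaking ties uniformly. If $n_i$ strings are attached to node $i$, the outcome has probability $1/(r\prod_in_i!)$. The sum over the $r!$ orderings cancels the factor $1/r!$.

**Shapes.** A *shape* $\mathcal S$ records:

- the trees $\tau_1,\dots,\tau_r$, of sizes $j_1,\dots,j_r$;
- the numbers $n_i$;
- for each string after the first, a marked node, namely the one at the same vertex as the node to which the string is attached.

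Its size is $s=\sum_aj_a\ge2r$. There are at most $4^s\cdot4^s\cdot2^s$ shapes of size $s$, and they can be listed in time $2^{O(s)}$. We have obtained
$$
\ln Z=\sum_{\mathcal S}\beta(\mathcal S)\,I(\mathcal S),\qquad \beta(\mathcal S)=\frac1r\prod_i\frac1{n_i!}\prod_a\frac1{j_a\cdot\tau_a!}.\tag{5}
$$
Here $I(\mathcal S)$ is a sum over $x\in X^s$. Its summand is the product of:

- a factor $z_{x_i}$ for each node;
- a factor $f$ on each of the $s-r$ edges inside the strings;
- a factor $-\mathbf 1[\text{same vertex}]$ on each of the $r-1$ attachments;
- factors $1+f$ and $\mathbf 1[\text{distinct vertices}]$ on pairs of nodes determined by the shape.

The edges and attachments form a tree on the $s$ nodes. Root it at the first node, and absorb each non-root factor $z$ into the edge to the parent. By (3), all the resulting matrices have absolute row and column sums at most $2$. So $I(\mathcal S)$ is $2^{s-1}$ times the value of a diagram. This proves (E1), with $\Lambda_s$ the contribution of the shapes of size $s$. Summing from the leaves also gives $|I(\mathcal S)|\le nc^{s-r}$.

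**Convergence.** Let $a=0.4$, $u=0.237$ and $c_*=ue^{-u-a}>0.1253$. Cayley's formula gives $\sum_{|\tau|=j}1/\tau!=j^{j-1}/j!$, and the tree function satisfies $\sum_{j\ge1}j^{j-1}(ue^{-u})^j/j!=u$. Therefore
$$
\sum_{j\ge2}\frac{j^{j-1}}{j!}\,c_*^{j-1}e^{aj}=e^a(e^u-1)<a.\tag{6}
$$
Consider $\sum_{\mathcal S}\beta(\mathcal S)c_*^{s-r}$. Dropping the factor $1/r$ and marking a node of the first string can only increase it. After these changes, let $a_h$ be the sum over shapes with at most $h$ generations of strings. The choice of marks cancels the factors $1/j_a$, so $a_0=0$ and
$$
a_{h+1}=\sum_{j\ge2}\frac{j^{j-1}}{j!}\,c_*^{j-1}e^{a_hj}.
$$
By (6), $a_h\le a$ for all $h$. Since $s-r\ge s/2$, it follows that
$$
b_s:=\sum_{\mathcal S\text{ of size }s}\beta(\mathcal S)\,c^{s-r}\le\rho^s,\qquad\rho=\sqrt{c/c_*}.
$$
Thus (5) converges absolutely. The same holds when all weights $w(S)$ are multiplied by a complex number of modulus at most $1$. Exponentiating the formal identity then shows that (5) does sum to $\ln Z$.

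**The tail.** Independently for each vertex $v$, do the following.

1. Choose $s>s_0$ with probability $\pi_s=(1-\rho)\rho^{s-s_0-1}$. Output $0$ if $b_s=0$.
2. Choose a shape of size $s$ with probability $\beta(\mathcal S)c^{s-r}/b_s$. The recursion above, refined by $s$ and $r$, lets us do this and compute $b_s$ in time $\mathrm{poly}(s)$.
3. Draw the root site at $v$ according to $z$.
4. Along an edge inside a string, move from $x$ to $y$ with probability $z_y|f(x,y)|/c$, and output $0$ with the remaining probability. Along an attachment, draw a fresh site at the same vertex.
5. Output $(-1)^{s-1}b_s/\pi_s$ times the remaining pair factors.

The sum of the $n$ outputs is an unbiased estimate of the tail. Each output has absolute value at most $\rho^{s_0+1}/(1-\rho)$. Since $c\le1/8<c_*$, the number $1-\rho$ is bounded below by an absolute constant. This proves (E2). ∎

### 3.3 The algorithm

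*Proof of Theorem 1.1.* Apply Lemma 3.2 to the expansion of Lemma 3.3. The constant $B$ is absolute, so $\vartheta$ depends only on $\gamma$.

For the first statement, take $c=1/8$ and $\gamma=1/10$. Then $\kappa$ is an absolute constant smaller than $1$.

For the second statement, we may assume $\gamma<1/5$. Use Lemma 3.2 with $\gamma/2$, and choose $c_\gamma$ so small that $\vartheta\ln(1/\rho)\ge1$. Then $\kappa=\omega/3+\gamma/2$.

In both cases a slight increase of the exponent absorbs the logarithmic factors. ∎

## 4 Algorithm for the hard-core model

The cluster expansion does not converge up to $\lambda\approx e/\Delta$. We therefore build a different expansion, from an unbiased estimator that examines few vertices regardless of the degree.

Throughout this section $\lambda\le(1-\delta)e/(\Delta+7)$ and $D=\Delta+1$. The letter $K$ denotes constants that depend only on $\delta$.

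### 4.1 A contracting recursion

Order $V$, and let $\Gamma(v)$ consist of $v$ and its neighbors. Fix $\theta\in[0,1]$ and put $\mu=\theta\lambda$. Write $Z_U$ for the partition function of $G[U]$ at activity $\mu$.

A *state* is a pair $\sigma=(U,v)$ with $v\in U$. Its *children* are the states
$$
\sigma_u=\big(U\setminus\{w\in\Gamma(v):w<u\},\ u\big),\qquad u\in\Gamma(v)\cap U.
$$
Let $x_\sigma=Z_{U\setminus\Gamma(v)}/Z_U\in[0,1]$. Delete the vertices of $\Gamma(v)\cap U$ in increasing order, and use $Z_{U\setminus\{u\}}/Z_U=1-\mu x_{(U,u)}$ at each step. This gives
$$
x=F(x),\qquad F(y)_\sigma=\prod_u(1-\mu y_{\sigma_u}).
$$
Differentiating the partition function gives
$$
\ln Z(\lambda)=\lambda\int_0^1\sum_vx_{(V,v)}\,d\theta.\tag{7}
$$

Let $x^{(0)}=\mathbf 1$ and $x^{(j+1)}=F(x^{(j)})$. Telescoping the product gives $x-x^{(j+1)}=M_j(x-x^{(j)})$, where
$$
M_j(\sigma,\sigma_u)=-\mu\prod_{w<u}(1-\mu x_{\sigma_w})\prod_{w>u}(1-\mu x^{(j)}_{\sigma_w}).\tag{8}
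$$

**Lemma 4.1.** *There is an integer $b=b(\delta)$ such that, for all $j\ge b$, the product $|M_{j-1}|\cdots|M_{j-b}|$ has row sums at most $1/4$. Absolute values are taken entrywise.*

*Proof.* Let $\alpha=\sqrt{1-\delta}$. Since $(1-\mu)^2\ge1-2\mu\ge D/(\Delta+7)$, we have $\mu D/(1-\mu)^2\le\alpha^2e$. In particular, $F$ maps vectors with entries in $[0,1]$ to vectors with entries in $[e^{-e},1]$.

For such a vector $y$, put $t=\mu\sum_uy_{\sigma_u}$, so that $F(y)_\sigma\le e^{-t}$. The Cauchy–Schwarz inequality and $te^{-t}\le1/e$ give
$$
\sum_u\Big|\frac{\partial F(y)_\sigma}{\partial y_{\sigma_u}}\Big|\sqrt{y_{\sigma_u}}\le\frac{F(y)_\sigma\sqrt{\mu Dt}}{1-\mu}\le\alpha\sqrt{F(y)_\sigma}.\tag{9}
$$
So $F$ is an $\alpha$-contraction for the maximum norm in the coordinates $\sqrt y$. It follows that $\|x-x^{(j)}\|_\infty\le2\alpha^j$.

Let $J$ be the entrywise absolute value of the Jacobian of $F$ at $x$. By (9), $J\sqrt x\le\alpha\sqrt x$, so $J^b$ has row sums at most $e^{e/2}\alpha^b$. Comparing the factors in (8) with their values at $x$ gives $|M_j|\le\exp(2e\alpha^j)J$. The row sums in the statement are therefore at most
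$$
\exp\big(2e/(1-\alpha)+e/2\big)\,\alpha^b,
$$
which is at most $1/4$ for large $b$. ∎

### 4.2 An estimator of constant expected size

**Sites and particles.** A site is a pair $(v,i)\in V\times[D]$, and $i$ is its *port*. If $i\le|\Gamma(v)|$, the port is *real* and its *target* is the $i$-th smallest vertex of $\Gamma(v)$. Otherwise its target is $v$. Each vertex is the target of exactly $D$ sites. Hence
$$
P\big((v,i),(w,j)\big)=\mathbf 1[w\text{ is the target of }(v,i)]/D
$$
is doubly stochastic. Two sites are close if their vertices are at distance at most $2$, so we may take $d=D^3$.

The estimator grows a tree of *particles*. The root occupies the real port from $v$ to itself and represents the state $(V,v)$. A child of a particle with target $w$ occupies a site $(w,j)$.

A non-root particle with target $u$ is *alive* if all of the following hold:

- a fresh coin of bias $\theta$ shows heads;
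- its port is real;
- it has no non-root proper ancestor at a site $(w,j)$ for which $u\in\Gamma(w)$ and $u$ is smaller than the target of $(w,j)$.

An alive child with target $u$, of a particle that represents $\sigma$, represents $\sigma_u$. The procedures below also run at particles that are not alive, but those results are multiplied by zero. The numbers of calls they make are then independent of the graph.

**Products.** The procedure PROD selects each port of a particle independently with probability $\lambda$, creates a child there, and obtains an independent estimate $Y_u$ at each child. It returns $\prod(1-Y_u)$, taken over the alive children.

If $Y_u$ has mean $y_{\sigma_u}$, the result has mean $F(y)_\sigma$. If $\|Y_u\|_4\le2$, the result has fourth moment at most $(1+81\lambda)^D\le e^{81e}$.

Let APPROX$_0$ return $1$, and let APPROX$_{j+1}$ be PROD applied to APPROX$_j$. Then APPROX$_j$ takes values in $\{0,1\}$ and has mean $x^{(j)}_\sigma$.

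**Jumps.** Suppose for now that a procedure EST has mean $x_\sigma$ and $L^4$ norm at most $2$ at every state. Then a variant of PROD estimates the two products in (8) together, without bias. It runs both EST and APPROX$_j$ at every selected port. It uses the first result at ports before that of $u$, and the second at ports after it.

For an integer $\ell$ fixed below, JUMP$_j$ works as follows.

1. Starting from the current particle, create $\ell$ independent chains of $b$ particles, using uniform ports.
2. Let $w_i=0$ if chain $i$ contains a particle that is not alive. Otherwise let $w_i$ be $(-\lambda D)^b$ times the products in (8) along the chain, for $M_{j-1},\dots,M_{j-b}$ in turn.
3. Estimate $w_i$ by using an independent PROD call for each of the $b$ steps. Let $\widehat w_i$ be the average of $\ell$ independent repetitions.
4. Select a chain $i$ with probability proportional to $|\widehat w_i|$, or the first chain if all these vanish. Return its last particle and the weight $W=\operatorname{sign}(\widehat w_i)\cdot\frac1\ell\sum_{k}|\widehat w_k|$.

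Let $\tau$ be the state of the returned particle. For every function $\varphi$ on states,
$$
\mathbb E[W\varphi(\tau)]=(M_{j-1}\cdots M_{j-b}\,\varphi)(\sigma).\tag{10}
$$
Indeed, each path of states is realized by an alive chain with probability $(\theta/D)^b$, and step 4 preserves the weighted average over the chains.

We have $|w_i|\le e^b$, and $\mathbb E|w_i|\le1/4$ by Lemma 4.1. Averaging $\ell$ independent copies of a centered variable divides its $L^4$ norm by at least $\sqrt\ell/2$. Apply this to $\widehat w_i-w_i$, conditionally on the chain, and to the average of the $|w_i|$. We get $\|W\|_4\le1/4+K/\sqrt\ell$. Fix $\ell$ so that $\|W\|_4\le1/2$.

**The estimator.** For an integer $r$ fixed below, put $\xi=3\cdot2^{-r}$. The procedure EST is now defined recursively.

1. Let $Y_0$ be the result of APPROX$_{rb}$. With probability $1-\xi$, return $Y_0$.
2. Otherwise run JUMP$_{rb}$, JUMP$_{(r-1)b}$, …, JUMP$_b$, each from the particle returned by the previous one. Let $W_1,\dots,W_r$ be their weights.
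3. Run EST at the final particle to get $Y'$, and return $Y_0+\xi^{-1}W_1\cdots W_r(Y'-1)$.

The expected number of calls to EST nested directly in one call is at most $\xi(1+r\ell^2be)$. Fix $r$ so large that this is at most $1/2$.

The *size* $S$ of a run is its total number of particles and procedure calls.

**Lemma 4.2.** *At every state $\sigma$, the output $Y$ of EST satisfies $\mathbb E[Y]=x_\sigma$ and $\|Y\|_4\le2$. Moreover, $\Pr[S>s]\le2e^{-s/K}$.*

*Proof.* Let $S_1$ be the size of one call, excluding the work inside nested calls to EST. Let $C\le S_1$ be the number of these nested calls.

The variable $S_1$ is bounded by the size of a branching process of depth at most $K$, whose offspring numbers are at most $K$ times one plus a binomial variable of mean at most $e$. So $\mathbb E[e^{S_1}]\le K$. Since $\mathbb E[C]\le1/2$, a sufficiently small $\zeta=\zeta(\delta)\le\ln2$ satisfies
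$$
\mathbb E\big[e^{\zeta^2S_1+\zeta C}\big]\le1+\zeta/2+K\zeta^2\le e^\zeta.
$$
Induction on the recursion depth and monotone convergence give $\mathbb E[e^{\zeta^2S}]\le e^\zeta$. This proves the tail bound, and shows that EST terminates almost surely.

Suppose next that the nested calls are unbiased and have $L^4$ norm at most $2$. By (10),
$$
\mathbb E[Y]=x^{(rb)}_\sigma+\big(M_{rb-1}\cdots M_0(x-\mathbf 1)\big)_\sigma=x_\sigma.
$$
Conditioning successively on the jumps gives $\|W_1\cdots W_r(Y'-1)\|_4\le3\cdot2^{-r}=\xi$. Hence $\|Y\|_4\le1+\xi^{1/4}\le2$.

Finally, let $Y^{[h]}$ be the output when the calls at recursion depth $h$ return the exact value of $x$. By induction, $Y^{[h]}$ has both properties. Since the run terminates, $Y^{[h]}\to Y$ almost surely. Fatou's lemma and uniform integrability pass both properties to $Y$. ∎

### 4.3 The algorithm

*Proof of Theorem 1.2.* Independently for each $v$, draw a uniform $\theta$ and run EST at $(V,v)$. Let $Y_v$ be the output and $S_v$ the size. Define
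$$
\Lambda_s=\lambda\sum_v\mathbb E\big[Y_v\,\mathbf 1[S_v=s]\big].
$$
By (7) and Lemma 4.2, $\ln Z(\lambda)=\sum_s\Lambda_s$. We check that this is a $(B,\rho)$-expansion with $B$ and $\rho$ depending only on $\delta$.

For (E2), use the estimator $\lambda\sum_vY_v\mathbf 1[S_v>s_0]$. By the Cauchy–Schwarz inequality, its variance is at most
$$
\sum_v\|Y_v\|_4^2\,\Pr[S_v>s_0]^{1/2}\le6ne^{-s_0/K}.
$$

For (E1), note that EST learns at most three bits about each particle. One says whether it is alive. Inside JUMP, two more say whether its port precedes or follows that of a specified sibling.

Apart from the $\theta$-coin, each bit is a product of $\{0,1\}$-valued functions of one or two sites, and the functions of two sites equal $1$ unless the sites are close. For the ancestor test this holds because a failure forces the two vertices to be within distance $2$. A port comparison can be defined to equal $1$ when the two sites have different vertices, which never happens for siblings.

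The *transcript* of a run lists these bits together with the procedure's own choices: the number of ports selected by each PROD, the branch taken by each EST, and the chain selected by each JUMP. There are at most $K^s$ transcripts of size $s$, and they can be listed by simulation. A transcript determines:

- the tree of particles;
- the probabilities of the procedure's own choices;
- the output, whose absolute value is at most $K^s$.

Given a transcript, the ports of the particles in a chain are uniform. The $j$ ports selected by one PROD, listed in random order, form a uniform sequence of distinct ports. Its law is that of $j$ independent uniform ports, multiplied by pairwise distinctness indicators and by the constant $D^j(D-j)!/D!\le e^j$.

Write each bit that the transcript requires to be zero as one minus that bit, and expand. This produces at most $8^s$ products. In a product containing $j$ of the $\theta$-coins, the coins contribute $\int_0^1\theta^jd\theta=1/(j+1)$. What remains, summed over the root, is a diagram with the matrix $P$ on every edge. This proves (E1).

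Lemma 3.2 with $\gamma=1/10$ now gives the theorem. ∎

## 5 Conclusion

For pairwise systems at high temperature, and for the hard-core model asymptotically up to its threshold, the Monte Carlo cost $n^2\varepsilon^{-2}$ can be improved by a polynomial factor whose exponent is independent of the degree. The optimality of annealing in the sampling-oracle model therefore does not carry over to these problems. Neither does the quadratic advantage of existing quantum algorithms in precision. The results are asymptotic: we have not optimized $\eta$ or $c_\gamma$, and both are small.

### 5.1 Open questions

1. Can the degree-independent saving for colorings be extended from $q\ge8\Delta$ to the range $q>11\Delta/6$ treated in [1]?
2. Does the exponent $\omega/3$ hold throughout the uniqueness region?
3. Is $2\omega/3$ the true precision exponent at high temperature? Appendix B leaves a factor of two.
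4. Is any degree-independent saving possible for three-body constraints?

## Appendix A. Proof of sparse contraction

We use two results from graph theory.

**Fact A.1 (Non-separating ears [25, 26]).** *Let $\mathcal K$ be a 3-connected graph and $ru$ an edge of it. There are a cycle $P_0$ through $r$ and paths $P_1,\dots,P_m$ that together cover all vertices and satisfy the following.*

- *For $i\ge1$, the path $P_i$ has two distinct ends in $P_0\cup\dots\cup P_{i-1}$ and at least one inner vertex. All its inner vertices are new.*
- *The only inner vertex of $P_m$ is $u$, and $P_m$ does not use the edge $ru$.*
- *For $i<m$, the graph $\mathcal K-V(P_0\cup\dots\cup P_i)$ is connected, and every inner vertex of $P_i$ has a neighbor in it. All vertices of $P_0$ count as inner.*

**Fact A.2 ($st$-orderings [27]).** *If $zr$ is an edge of a 2-connected graph, its vertices can be ordered from $z$ to $r$ so that every other vertex has both an earlier and a later neighbor.*

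*Proof of Lemma 2.3.* Give vertex $a$ the weight $w_a=\log_2D_a$. Let $W$ be the total weight and $w_*$ the largest weight. The target time is $N2^{\omega'W/3+8w_*}$. We suppress logarithmic factors and factors that depend only on $t$.

An assignment to a subgraph $J$ of $H$ is *consistent* if it satisfies the relations on the edges of $J$. If $J$ is connected, following a spanning tree lists all its consistent assignments in time $N2^{w(J)}$. At most $2^{w(J)}$ of them have a prescribed value at a given vertex.

Since $\omega'\ge2$, we can afford this enumeration whenever $w(J)\le2W/3+3w_*$. In particular, we may assume that $w_*<W/3$.

**Step 1: removing small separators.** We maintain a network with the same total sum, on a connected simple graph $\mathcal K$ with $V(\mathcal K)\subseteq V(H)$. Each edge $e$ of $\mathcal K$ has a *route*, which is a path in $H$ between its ends. The routes satisfy three conditions:

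- they form a subdivision of $\mathcal K$ inside $H$;
- the interior of each route has weight at most $W/2$;
- every pair of values on which $\phi_e$ is nonzero extends to a consistent assignment of the route of $e$.

Initially $\mathcal K=H$, and each route is a single edge. By the third condition, we can list all assignments of a connected subgraph of $\mathcal K$ whose edge factors are nonzero. We enumerate the consistent assignments of its routes, restrict them to $V(\mathcal K)$, and delete duplicates.

Suppose $\mathcal K$ has a separating set of at most two vertices, and let $S$ be a smallest one. Every component of $\mathcal K-S$ is adjacent to all of $S$. Some component $Y$, together with the interiors of the routes that meet it, has weight at most $W/2$. Enumerate the assignments of $Y\cup S$ along these routes, and sum out $Y$. This costs $N2^{W/2+2w_*}$ and leaves a function on $S$.

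If $|S|=1$, or if $S$ is already an edge, multiply this function into the existing factor. Otherwise make $S$ a new edge, routed along a path through $Y$. The three conditions are preserved.

Repeat until no such $S$ exists. If $\mathcal K$ now has at most two vertices, enumerate. If it is a triangle, enumerate along the two routes with the lightest interiors, which have total weight at most $2W/3+3w_*$. Otherwise $\mathcal K$ is 3-connected.

**Step 2: finding three balanced parts.** Take the ears of Fact A.1 and replace their edges by routes. List the vertices of the subdivided cycle $P_0$, starting from $r$. Then list the interior of each subdivided path $P_i$, starting from an end other than $r$.

Suppose no prefix that ends before $u$ has weight at least $2W/3$. Then the prefix ending at $u$ is a connected union of routes that contains $V(\mathcal K)$, and its weight is below $2W/3+w_*$. In this case we enumerate.

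Otherwise let $U$ be the shortest prefix of weight at least $2W/3$, so that $u\notin U$. Let $C$ consist of the vertices outside $U$ that lie on a route with an end outside $U$. Then $w(C)\le W/3$.

The set $C$ is connected. Indeed, by Fact A.1 the vertices of $\mathcal K$ beyond the current ear induce a connected graph, and each unlisted inner vertex of the current ear has a neighbor among them. If the current ear is $P_m$, only $u$ remains. Every other vertex of $C$ is joined to one of these along its route.

If the last vertex of $U$ is interior to a route with both ends in $U$, delete the interior of that route from $U$. Now $U\cup C$ consists of $V(\mathcal K)$ and the full interiors of some routes. Let $J$ be the union of all routes contained in $U\cup C$.

Let $z$ be the last remaining vertex of $U$. Then $z\ne r$, and both are adjacent to $C$ in $J$:

- If $z\in V(\mathcal K)$, this follows from the last property in Fact A.1.
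- If $z\notin V(\mathcal K)$, the next vertex on its route lies in $C$.
- The vertex $r$ is adjacent to $C$ along the route of $ru$, which no ear uses.

The set $U$ is spanned either by a path from $r$ to $z$, or by a 2-connected graph containing $r$ together with a path from a vertex other than $r$ to $z$. In the second case, adding the edge $zr$ makes the graph 2-connected, and Fact A.2 applies. In both cases $U$ can be ordered from $z$ to $r$ so that all proper prefixes and suffixes are connected in $J$.

Let $A$ be the longest proper prefix of weight at most $W/3$, and put $B=U\setminus A$. Then $A$, $B$ and $C$ partition $V(J)$. They are connected and pairwise adjacent, and each has weight at most $W/3+2w_*$.

**Step 3: matrix multiplication.** For each route in $J$, divide every nonzero entry of its factor $\phi_e$ by the number of consistent extensions of that entry to the route. These numbers can be computed by enumeration.

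The required sum is now a sum over assignments to $A\cup B\cup C$. Its summand is a product of factors on single vertices and on pairs, including the consistency indicators of the edges of $J$.

Choose one edge of $J$ between each two of the three parts, and call the ends of these edges *anchors*. Fix an assignment $\alpha$ of the anchors that is consistent on the three edges. Let $a_\alpha$, $b_\alpha$ and $c_\alpha$ count the consistent assignments of $J[A]$, $J[B]$ and $J[C]$ that agree with $\alpha$. Each count is at most $M=2^{W/3+2w_*}$.

Every factor involves at most two parts. The contribution of $\alpha$ is therefore the trace of a product of three matrices, of dimensions $a_\alpha\times b_\alpha$, $b_\alpha\times c_\alpha$ and $c_\alpha\times a_\alpha$. Cut them into square blocks whose side is the smallest of the three dimensions. Forming the matrices and computing the trace then costs
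$$
O\big((a_\alpha b_\alpha+b_\alpha c_\alpha+c_\alpha a_\alpha)\,M^{\omega'-2}\big).
$$

The union of $J[A]$, $J[B]$ and the three chosen edges is connected, and it has weight at most $w(A)+w(B)+2w_*$. Hence
$$
\sum_\alpha a_\alpha b_\alpha\le NM^22^{2w_*}.
$$
The same holds for the other two pairs of parts. These three enumerations also list every relevant $\alpha$, together with the index sets of its matrices. The total time is
$$
O\big(NM^{\omega'}2^{2w_*}\big)\le O\big(N2^{\omega'W/3+8w_*}\big).\qquad∎
$$

## Appendix B. Reduction from counting cliques

**Proposition B.1.** *Fix $c>0$. Suppose the hard-core partition function can be approximated in time $O(n^C\varepsilon^{-\pi})$ whenever $\lambda\Delta\le c$. Then, for every fixed $k$, the $k$-cliques of an $N$-vertex graph can be counted exactly, with bounded error probability, in time $O_k(N^{C+\pi k})$.*

*Proof.* Given a graph $G_0$, define $G$ on $[k]\times V(G_0)$. Distinct vertices $(i,u)$ and $(j,v)$ are adjacent in $G$ if $i=j$ or $uv\notin E(G_0)$.

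The independent sets of $G$ have size at most $k$, and those of size $k$ correspond to the ordered $k$-cliques of $G_0$. Let $T$ be the number of $k$-cliques, and let $h=c/(k^2N)$. Taking the $k$-th finite difference of the polynomial $Z$ gives
$$
\sum_{j=0}^k(-1)^{k-j}\binom kjZ(jh)=(k!)^2\,h^k\,T.
$$
Each activity $jh$ is at most $c/(kN)$. So it satisfies $jh\Delta\le c$ and $Z(jh)\le e^c$.

Approximate each value with $\varepsilon=\min\{1/2,\ h^k/(3\cdot2^ke^c)\}$, taking the median of $O(\log k)$ runs. This determines $T$ to within $1/3$, and hence exactly. ∎
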